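# The Price of Forgetting in Multistage Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming for a static risk measure usually has to remember something about the past, such as a random risk level or the accumulated cost. We determine what is lost without this memory in finite Markov decision models with nonnegative costs and arbitrary finite horizon. For an Orlicz norm with doubling Young function, the worst case effect of using only Markov policies is, up to constants, to replace the norm by its comonotone envelope, which is essentially a mixture of Average Value-at-Risk functionals. This holds for every bounded cost distribution separately. In particular, Markov policies do not minimize the second moment of the total cost within any constant factor.

We then classify the risk measures of Orlicz type for which Markov policies are optimal up to a constant factor. They are those equivalent to a mixture of Average Value-at-Risk functionals, and an explicit class of stretched exponential growth.

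*Keywords:* Stochastic optimization, risk measure, Average Value-at-Risk, dynamic programming, Markov policy, Orlicz norm

*MSC:* 90C15, 90C39, 90C40, 46E30

## 1. Introduction

Bellman's principle lets a risk neutral decision maker forget the past, as the time and the current state suffice for an optimal decision. The same is true for exponential disutility [HM72] and the entropic Value-at-Risk [HPG23]. Beyond the linear and exponential cases, exact dynamic programming of this kind is essentially unavailable [KS09, MGV23].

Pflug and Pichler [PP] recover a dynamic programming principle for the Average Value-at-Risk by making the risk level random, and they extend the decomposition to coherent functionals in [PP16]. With finitely many decisions, optimizing along the random level may be suboptimal [HDGP23], and exact methods record the accumulated cost instead [BO11, BR14, CL26, Šmí26]. All these approaches carry information about the history.

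It is natural to ask whether this information is needed if a constant factor may be lost. Small examples show that Markov policies can be strictly suboptimal [MT13, WLD+26], but they do not decide whether the loss stays bounded. Bounds on the distance between static and nested risk measures [IPS15] do not decide it either, because they concern a particular way of producing policies. For the Average Value-at-Risk at level $\alpha$, the risk neutral policy loses at most the factor $1/\alpha$. For the second moment we know of no earlier answer.

We answer the question for nonnegative costs and all risk measures equivalent to an Orlicz norm. The simplest case is the $L^r$ norm. If some policy has total cost $Y$, then a deterministic Markov policy has $L^r$ risk at most
$$\int_0^\infty \mathbb P(Y>y)^{1/r}\,dy .$$
Conversely, for every bounded $Y$ this guarantee is best possible up to the factor 90, even among randomized, time dependent Markov policies. The integral is a mixture of Average Value-at-Risk functionals, and for $r>1$ it is not bounded by a multiple of $\|Y\|_r$.

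The same description holds for all Orlicz norms with doubling Young function, with constants depending on the growth exponent. It leads to a classification for all Young functions. The lower bound extends to mixture quasi-concave risk measures which satisfy a growth condition. All worst cases are taken over models of arbitrary finite size and horizon.

The upper bounds use recursive certainty equivalents, which go back to [KP78, EZ89]. The main difficulty is in the lower bounds, because a Markov policy can use the time as a substitute for memory. We construct models in which the time does not help. Their analysis adapts the classical extinction argument for branching processes [Har63].

Section 2 introduces the functionals, and Section 3 states the envelope theorem. Its upper and lower bounds are proved in Sections 4 and 5. Section 6 contains the classification, and Section 7 gives an impossibility result beyond Orlicz norms.

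## 2. Risk Norms and the Comonotone Envelope

In contrast to [PP], random variables represent costs, and they are nonnegative. We write $X\le_{st}Y$ if $\mathbb P(X>y)\le\mathbb P(Y>y)$ for all $y$. The *spike* $[z;p]$ equals $z$ with probability $p$ and $0$ otherwise. A *mixture* of random variables is a variable whose law is a finite convex combination of their laws.

**Definition 1** (Risk norm). A *risk norm* $\rho$ maps the nonnegative variables on a standard atomless probability space to $[0,\infty]$. It is version independent, monotone, positively homogeneous, subadditive and continuous along increasing sequences, and $\rho(1)=1$.

It is *mixture quasi-concave* (cf. [DKW19]) if $\rho(X)\ge\min_i\rho(X_i)$ for every mixture $X$ of $X_1,\dots,X_n$. Two functionals are *equivalent* if each is at most a constant multiple of the other on bounded variables.

Every version independent coherent risk measure on $L^\infty$ gives a risk norm by monotone extension, as it has the Fatou property [JST06]. The following examples will be used.

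(i) Let $\mathrm{AV@R}_\alpha(Y)=\min_q\{q+\frac1\alpha\mathbb E(Y-q)^+\}$ and $\mathrm{AV@R}_0=\operatorname{ess\,sup}$. The *mixtures of AV@Rs* $\int\mathrm{AV@R}_\alpha\,m(d\alpha)$, with $m$ a probability measure on $[0,1]$, are exactly the functionals
$$S_f(Y):=\int_0^\infty f\big(\mathbb P(Y>y)\big)\,dy \tag{1}$$
with $f$ concave and nondecreasing, $f(0)=0$ and $f(1)=1$ (cf. [Kus01]). We use the notation (1) for nonconcave $f$ as well.

(ii) A *Young function* is a convex, nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$. Its *Orlicz norm* is
$$\|Y\|_\varphi=\inf\{a>0:\ \mathbb E\varphi(Y/a)\le1\}.$$
This norm is mixture quasi-concave, because $\mathbb E\varphi(Y/a)$ is linear in the law. The function $\varphi$ is *doubling* if $\varphi(2y)/\varphi(y)$ is bounded for $y\ge 1$.

(iii) A risk norm is *of Orlicz type* if it is equivalent to an Orlicz norm. Examples are:

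- $\mathrm{AV@R}_\alpha$ for $\alpha>0$, with $\varphi(y)=y$;
- the mean-semideviation $\mathbb EY+a\|(Y-\mathbb EY)^+\|_r$ for $0<a\le1$, and the higher moment measure $\min_q\{q+a\|(Y-q)^+\|_r\}$ for $a>1$ [Kro07], both with $\varphi(y)=y^r$;
- the entropic Value-at-Risk at a level in $(0,1)$, with exponential $\varphi$ [AP17].

**Definition 2** (Comonotone envelope). The *fundamental function* of $\rho$ is $f(p):=\rho([1;p])$. The *comonotone envelope* of $\rho$ is $S_f$.

Thus $\rho([z;p])=zf(p)$. For an Orlicz norm, $f(p)=1/\varphi^{-1}(1/p)$. The following facts are classical (cf. [BS88, Chapter 2]).

**Lemma 3.** *The function $f$ is nondecreasing, $f(p)/p$ is nonincreasing, and $\rho\le S_f$. The envelope $S_f$ is within a factor 2 of a mixture of AV@Rs. Moreover, $\rho$ is equivalent to a mixture of AV@Rs if and only if it is equivalent to $S_f$.*

*Proof.* The variable $\frac kn\mathbb 1_A$ is an average of $n$ indicators of probability $\frac kn\mathbb P(A)$. Hence $tf(p)\le f(tp)$ for rational $t\in[0,1]$, and by monotonicity for all $t\in[0,1]$.

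A simple variable is a positive combination of the indicators of its upper level sets. Subadditivity and monotone approximation therefore give $\rho\le S_f$.

Since $f(q)\le f(p)(1+q/p)$, the least concave majorant of $f$ is at most $2f$. Finally, equivalent functionals have comparable fundamental functions, and hence equivalent envelopes. □

## 3. The Price of Markov Policies

### Problem Formulation

A *model* has a finite horizon $T$, finitely many states and decisions, and an initial state $\xi_0$. The time $t$, the state $\xi_t$ and the decision $x_t$ determine a finitely supported law for the next state $\xi_{t+1}$ and the stage cost $H_{t+1}\ge0$.

A *policy* $\pi$ may use the entire history and may randomize. Its total cost is $Y^\pi=H_1+\dots+H_T$. The policy is *Markov* if the law of $x_t$ given the history depends on $(t,\xi_t)$ only. Drawing the decisions for all pairs $(t,\xi)$ in advance shows that a Markov policy is a mixture of deterministic Markov policies.

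**Definition 4** (Price). For bounded $Y$ let
$$M_\rho(Y):=\sup\ \inf_{\sigma\text{ Markov}}\rho(Y^\sigma),$$
where the supremum is over all models having a policy $\pi$ with $Y^\pi\le_{st}Y$. The *price* of $\rho$ is the smallest $P\in[1,\infty]$ with $M_\rho\le P\rho$.

A finite price $P$ thus means that $\inf_{\sigma\text{ Markov}}\rho(Y^\sigma)\le P\inf_\pi\rho(Y^\pi)$ in every model. Finiteness of the price is preserved under equivalence.

**Theorem 5** (Envelope theorem). *Let $\rho$ be a risk norm with fundamental function $f$, let $1\le r<\infty$, and let $Y$ be bounded.*

(i) *If $\rho$ is mixture quasi-concave and, for some $c>0$,*
$$f(tp)\ge c\,t^{1/r}f(p)\qquad(t\ge1,\ tp\le1), \tag{2}$$
*then $M_\rho(Y)\ge\frac{c}{90r}S_f(Y)$.*

(ii) *If $\rho=\|\cdot\|_\varphi$ and the right derivative satisfies $y\varphi'(y)\le r\varphi(y)$ for all $y$, then*
$$\frac1{90r}\,S_f(Y)\le M_\rho(Y)\le 2r\,S_f(Y).$$

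(iii) *If $\rho=\|\cdot\|_r$, then*
$$\frac1{90}\int_0^\infty\mathbb P(Y>y)^{1/r}dy\le M_\rho(Y)\le\int_0^\infty\mathbb P(Y>y)^{1/r}dy .$$

*The upper bounds are achieved by deterministic Markov policies.*

**Corollary 6.** *For $1<r<\infty$, the $L^r$ norm, the mean-semideviation and the higher moment measure of order $r$ have infinite price. On the other hand, for $r'>r$ every model satisfies*
$$\inf_{\sigma\text{ Markov}}\|Y^\sigma\|_r\le\frac{r'}{r'-r}\,\inf_\pi\|Y^\pi\|_{r'}.$$

*Proof.* Let $Y\le R$ with $\mathbb P(Y>y)=\min(1,y^{-r})$ for $y<R$. The integral in (iii) is $1+\log R$, while $\|Y\|_r=(1+r\log R)^{1/r}$. The ratio is unbounded as $R\to\infty$.

For the second assertion, insert $\mathbb P(Y>y)\le\min\{1,(\|Y\|_{r'}/y)^{r'}\}$ into (iii). □

*Remark.* The lower bounds apply to every Markov policy, however it is computed. They cover in particular the Markov policies obtained from nested risk measures as in [Rus10], even if the one-step mappings are tailored to the model.

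## 4. Dynamic Programming Without the History

Let $\gamma:[0,\infty)\to(0,\infty)$ be continuous, concave and nondecreasing. Put
$$G(u)=\int_0^u\frac{du'}{\gamma(u')},\qquad g=G^{-1}.$$
Since $\gamma$ grows at most linearly, $g$ is defined on $[0,\infty)$. It satisfies $g(0)=0$ and $g'=\gamma(g)$. Define value functions by $v_T=0$ and
$$g\big(v_t(\xi)\big)=\min_x\ \mathbb E\big[g\big(H_{t+1}+v_{t+1}(\xi_{t+1})\big)\,\big|\,\xi_t=\xi,\ x_t=x\big]. \tag{3}$$
Let $\sigma$ be a deterministic Markov policy attaining these minima.

**Lemma 7** (Verification).

(i) *It holds that $\mathbb Eg(Y^\sigma)\le g(v_0(\xi_0))$.*

(ii) *Let $\pi$ be any policy, with $Y^\pi\le\bar y$. Let $\lambda,\mu\ge0$ be bounded and measurable on $(0,\bar y)$, and assume that*
$$\gamma(u)\le\lambda(y)u+\mu(y)\qquad(u\ge0,\ 0<y<\bar y).$$
*Then, with $\Lambda(y)=\int_0^y\lambda$,*
$$g(v_0(\xi_0))\le\mathbb E\int_0^{Y^\pi}\mu(y)e^{\Lambda(y)}dy .$$

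*Proof.* (i) For $a\ge0$ the map $\Phi_a(u):=g(a+G(u))$ is increasing. It is concave, because
$$\Phi_a'(u)=\frac{\gamma(\Phi_a(u))}{\gamma(u)}=\exp\int_0^a\gamma'\big(\Phi_b(u)\big)\,db$$
is nonincreasing in $u>0$.

Let $R_t=H_{t+1}+\dots+H_T$ under $\sigma$, and let $\mathcal F_t$ be the history at time $t$. If $\mathbb E[g(R_{t+1})|\mathcal F_{t+1}]\le g(v_{t+1}(\xi_{t+1}))$, then Jensen's inequality gives
$$\mathbb E[g(R_t)|\mathcal F_{t+1}]=\mathbb E\big[\Phi_{H_{t+1}}(g(R_{t+1}))\big|\mathcal F_{t+1}\big]\le g\big(H_{t+1}+v_{t+1}(\xi_{t+1})\big).$$
The assertion follows from (3) by backward induction.

(ii) Let $Y_t=H_1+\dots+H_t$ under $\pi$. On $[Y_t,Y_{t+1}]$ consider
$$y\mapsto e^{\Lambda(y)}g\big(Y_{t+1}-y+v_{t+1}(\xi_{t+1})\big)+\int_0^y\mu e^\Lambda .$$
Almost everywhere its derivative has the form $e^\Lambda(\lambda u-\gamma(u)+\mu)\ge0$, so the function is nondecreasing. Together with (3), this shows that
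$$e^{\Lambda(Y_t)}g(v_t(\xi_t))+\int_0^{Y_t}\mu e^\Lambda$$
is a submartingale. Compare its expectations at $0$ and $T$. □

*Proof of the upper bounds in Theorem 5.* For (ii), let $Y^\pi\le_{st}Y$ and $S>S_f(Y)$. Put
$$\gamma(u)=\frac1{2S}\inf_{0<p\le1}f(p)\Big(u+\frac1p\Big)=\frac1{2S}\inf_{z\ge1}\frac{u+\varphi(z)}{z}.$$
This function is continuous, concave and nondecreasing, and $\gamma(0)>0$. Distinguishing $z\le y$ from $z>y$ shows that $\gamma(\varphi(y))\ge\varphi(y)/(2Sy)$. Hence
$$G(\varphi(y))=\int_0^y\frac{\varphi'}{\gamma(\varphi)}\le2rSy,\qquad\text{that is,}\qquad g(y)\ge\varphi\Big(\frac y{2rS}\Big).$$

Let $\bar y=\operatorname{ess\,sup}Y^\pi$ and $p(y)=\mathbb P(Y^\pi>y)$. Apply Lemma 7 with $\lambda=f(p)/(2S)$ and $\mu=\lambda/p$. As $\Lambda(\bar y)\le\frac12$,
$$\mathbb E\varphi\Big(\frac{Y^\sigma}{2rS}\Big)\le\int_0^{\bar y}\lambda e^\Lambda\le e^{1/2}-1<1 .$$
So $\|Y^\sigma\|_\varphi\le2rS$. Now let $S\downarrow S_f(Y)$, noting that there are only finitely many deterministic Markov policies.

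For (iii), use (3) with $g(y)=y^r$. The conditional Minkowski inequality replaces Jensen's inequality in the proof of Lemma 7(i), and gives $\|Y^\sigma\|_r\le v_0(\xi_0)$.

Let $f(p)=p^{1/r}$, and let $S_f(X|\mathcal F)$ denote (1) for the conditional law. Minkowski's integral inequality gives
$$\big\|S_f(X|\mathcal F)\big\|_r\le\int_0^\infty\big\|\mathbb P(X>y|\mathcal F)^{1/r}\big\|_r\,dy=S_f(X). \tag{4}$$
Let $R_t$ now be the remaining cost under an arbitrary policy $\pi$. Since
$$S_f(R_t|\mathcal F_{t+1})=H_{t+1}+S_f(R_{t+1}|\mathcal F_{t+1}),$$
backward induction using (3) and the conditional form of (4) yields $v_t(\xi_t)\le S_f(R_t|\mathcal F_t)$. For $t=0$ this is the claim. □

## 5. Hiding the Clock

Consider a costly trial which ends the process when it succeeds. A decision maker with memory can try once and then give up. We construct models in which a Markov policy cannot do this: with high probability it never tries, or it tries until it succeeds, or it incurs a large cost. The following notion records such dilemmas.

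**Definition 8** (Forcing). A bounded variable $Y$ *forces* a finite family $\mathcal X$ of bounded variables if, for every $\varepsilon>0$, there is a model with these two properties:

(a) some policy has cost $Y^\pi\le_{st}Y$;

(b) for every Markov policy $\sigma$ there is a mixture $X$ of members of $\mathcal X$ with $\mathbb P(Y^\sigma>y)\ge\mathbb P(X>y)-\varepsilon$ for all $y$.

It suffices to check (b) for deterministic Markov policies.

**Lemma 9.**

(i) *If $Y$ forces $\mathcal X$ and the risk norm $\rho$ is mixture quasi-concave, then $M_\rho(Y)\ge\min_{X\in\mathcal X}\rho(X)$.*

(ii) *If $Y_j$ forces $\mathcal X_j$ for each $j$, then the mixture of the $Y_j$ with weights $\omega_j$ forces the family of all mixtures, with the same weights, of variables $X_j\in\mathcal X_j$.*

*Proof.* (i) Let $a>M_\rho(Y)$. For $\varepsilon=1/k$ choose a Markov policy whose cost $Y_k$ satisfies $\rho(Y_k)\le a$. Along a subsequence the weights in (b) converge. So some mixture $X$ satisfies $\liminf_k\mathbb P(Y_k>y)\ge\mathbb P(X>y)$ for all $y$.

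Realizing all variables by their quantile functions gives $X\le\liminf Y_k$. Monotone continuity yields $\rho(X)\le a$, and mixture quasi-concavity completes the proof.

(ii) Let an initial chance move select the $j$-th model with probability $\omega_j$. A Markov policy restricts to a Markov policy in each of these models. The products of their weights in (b) give the required mixture. □

### The Maze

Fix a depth $d$ and a width $m$. The *rooms* of the maze are the words $b$ of length at most $d$ in the letters $1,\dots,m$. The maze is entered and left through the empty word.

- On entering a room $b$ of length less than $d$, the decision maker is placed at a position $U_b$. The $U_b$ are independent and uniform on $\{0,\dots,m\}$.
- At position $j\ge1$ the decision is either to leave $b$ or to enter the room $bj$. At position $0$ the room must be left.
- Leaving $bj$ leads to position $j-1$ of $b$.
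- In a room of length $d$ a *trial* takes place. Success ends the entire process. After a failure the room is left.

The decision states are the pairs of room and position. The state $(b,j)$ does not reveal whether it was reached by entering $b$ or by returning to it.

The transition graph is finite and acyclic. Any such graph becomes a model as follows. Number the states so that every transition increases the number. Then stretch a transition from $i$ to $j$ over $j-i$ periods by inserting states without costs or choices. Each decision state can now be occupied at only one time, so the time carries no additional information.

Fix a deterministic Markov policy. Its *full run* is its path through the maze when all trials fail. Let $Z_k$ be the number of rooms of length $k$ entered in the full run.

**Lemma 10.** *For every width $m$ and every integer $L\ge1$,*
$$\mathbb P\big(Z_d\ge1,\ Z_1+\dots+Z_d\le Ld\big)\le\frac{2(4L+1)^{4L}}{d}.$$

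*Proof.* Let $D_b\ni0$ be the set of positions at which the policy leaves $b$. If $b$ is entered, the number of rooms entered directly from $b$ is
$$\nu_b=U_b-\max\{j\in D_b:\ j\le U_b\}.$$
The shift $j\mapsto j-k$ maps the starting positions with $\nu_b=k$ injectively into $D_b$. Hence $\mathbb P(\nu_b=k)\le\mathbb P(\nu_b=0)$ for every $k$.

Put $R=4L$. The rooms of length $k$ which are entered are determined by the $U_b$ with $b$ of length less than $k$. Let $\mathcal G_k$ be the sigma algebra generated by these variables. On $\{1\le Z_k\le R\}$, with the product taken over the entered rooms of length $k$,
$$\mathbb P(Z_{k+1}\le R\,|\,\mathcal G_k)\le\prod_b\mathbb P(\nu_b\le R)\le(R+1)^R\,\mathbb P(Z_{k+1}=0\,|\,\mathcal G_k).$$
The events $\{Z_k\ge1,\ Z_{k+1}=0\}$ are disjoint. Summing over $k$ therefore gives
$$\mathbb E\,\#\{0\le k<d:\ 1\le Z_k\le R,\ Z_{k+1}\le R\}\le(R+1)^R .$$
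On the event in the lemma all $Z_k$ are positive, and fewer than $d/4$ of them exceed $R$. So at least $d/2$ indices are counted there, and Markov's inequality applies. □

### Search Problems

**Proposition 11.** *Let $n\ge0$ and $1\ge w_1\ge\dots\ge w_{n+1}>0$. Let $\tau_1,\dots,\tau_{n+1}$, $\kappa_1,\dots,\kappa_n$ and $s_1,\dots,s_n$ be positive, and put $\Gamma_i=\kappa_1+\dots+\kappa_i$. Let $A_1\supset\dots\supset A_{n+1}$ be events with $\mathbb P(A_i)=w_ie^{-\Gamma_{i-1}}$. Then*
$$Y^*=\sum_{i=1}^{n+1}\tau_i\mathbb 1_{A_i}$$
*forces the family of spikes*
$$X_i=\Big[\frac{s_i\tau_i}{4\kappa_i};\ w_ie^{-s_i}\Big]\quad(i\le n),\qquad X_{n+1}=[\tau_{n+1};\,w_{n+1}].$$

*Proof.* Given $\varepsilon$, choose positive integers $L$, $d$ and $m$, in this order, such that
$$L\ge\frac{s_i}{2\kappa_i},\qquad \frac{2n(4L+1)^{4L}}{d}\le\varepsilon,\qquad e^{-2\kappa_i}+\frac d{m+1}\le e^{-\kappa_i}\qquad(i\le n).$$

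The model has consecutive levels $1,\dots,n+1$. Before level $i$, an independent coin lets the process continue with probability $w_i/w_{i-1}$, where $w_0=1$, and ends it otherwise. Level $i\le n$ is a maze in which

- entering a room other than the empty word costs $\tau_i/(2d)$;
- a trial costs $\tau_i/2$ and fails with probability $e^{-2\kappa_i}$, independently of everything else.

Leaving the maze leads to the next coin. Level $n+1$ consists of the payment $\tau_{n+1}$.

For (a), descend in each maze as long as possible, and afterwards leave every room. This costs at most $\tau_i$, and a trial is reached with probability at least $1-d/(m+1)$. The maze is therefore left without success with probability at most $e^{-\kappa_i}$. Hence level $i$ is reached with probability at most $\mathbb P(A_i)$, and the total cost is stochastically at most $Y^*$.

For (b), fix a deterministic Markov policy $\sigma$. Draw all positions, coins and sequences of trial outcomes in advance, and define:

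- $J$, the first level whose full run contains a trial, with $J=n+1$ if there is none;
- $W_i$, the event that the first $i$ coins let the process continue;
- $N_i$, the index of the first success in the sequence of level $i$.

Then $J$, $W_i$ and $N_i$ are independent, $\mathbb P(W_i)=w_i$, and $\mathbb P(N_i\ge s_i/(2\kappa_i))\ge e^{-s_i}$.

On $\{J=i\}\cap W_i$ the process reaches level $i$. For $i=n+1$ it pays $\tau_{n+1}$. For $i\le n$ it either succeeds in the maze and pays at least $N_i\tau_i/2$, or it completes the full run.

By Lemma 10, outside an event of probability at most $\varepsilon$, every full run containing a trial costs at least $L\tau_i/2$. Outside this event we thus have, for $i\le n$,
$$Y^\sigma\ge\frac{s_i\tau_i}{4\kappa_i}\qquad\text{on }\{J=i\}\cap W_i\cap\Big\{N_i\ge \frac{s_i}{2\kappa_i}\Big\}.$$
This proves (b) with the weights $\mathbb P(J=i)$. □

*Remark.* The policy in (a) uses one bit of memory, which tells whether it is on the way in or on the way out.

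We now fit a search problem to a given distribution.

**Lemma 12.** *Let $f$ be nondecreasing, positive on $(0,1]$, with $f(0)=0$. Assume (2), and let $s\in[1,r]$ satisfy $f(e^{-s}p)\ge f(p)/e$ for all $p$. Then every bounded $Y\ne0$ forces a family of spikes $[z;p]$ with*
$$zf(p)\ge\frac{cs}{90r}S_f(Y)\qquad\text{and}\qquad p\ge e^{-2s}\,\mathbb P(Y=\operatorname{ess\,sup}Y).$$

*Proof.* For $i\ge0$ put $p_i=e^{-si}$ and $q_i=\inf\{y\ge0:\mathbb P(Y>y)\le p_i\}$, and let $\tau_i=q_i-q_{i-1}$ for $i\ge1$. On $[q_{i-1},q_i)$ we have $p_i<\mathbb P(Y>y)\le p_{i-1}$. Hence
$$S:=S_f(Y)\le e\sum_{i\ge1}\tau_if(p_i). \tag{5}$$

Let $v=csS/(8r)$ and $\Gamma_0=0$. Define recursively
$$w_i=p_ie^{\Gamma_{i-1}},\qquad\kappa_i=\frac{s\,\tau_if(w_i)}{v},\qquad\Gamma_i=\Gamma_{i-1}+\kappa_i,$$
and stop at the first index $n+1$ with $\kappa_{n+1}>s$. Before that index, $w_{i+1}=w_ie^{\kappa_i-s}\le w_i$.

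The recursion does stop. Otherwise $\kappa_i\le s\le r$ for all $i$, and (2) gives
$$\tau_if(p_i)\le\frac v{cs}\,\kappa_ie^{-\Gamma_{i-1}/r}\le\frac{ev}{cs}\int_{\Gamma_{i-1}}^{\Gamma_i}e^{-t/r}dt .$$
By (5) it would follow that $S\le e^2rv/(cs)=e^2S/8<S$.

Apply Proposition 11 with $s_i=s$, omitting the indices with $\tau_i=0$. As $\mathbb P(A_i)=p_i$, we have $Y^*\le_{st}Y$. The last spike satisfies $\tau_{n+1}f(w_{n+1})>v$. The others satisfy
$$\frac{s\tau_i}{4\kappa_i}f(w_ie^{-s})\ge\frac v{4e}\ge\frac{csS}{90r}.$$

The probability of the $i$-th spike is at least $p_ie^{-s}=p_{i-1}e^{-2s}$. Since $\tau_i>0$, we have $p_{i-1}\ge\mathbb P(Y>q_{i-1})\ge\mathbb P(Y=\operatorname{ess\,sup}Y)$. □

*Proof of the lower bounds in Theorem 5.* By Lemma 3, $s=1$ is admissible for every fundamental function. So (i) follows from Lemmas 12 and 9.

In (ii) the assumption gives $\varphi(ty)\le t^r\varphi(y)$ for $t\ge1$, which implies (2) with $c=1$. In (iii) take $c=1$ and $s=r$. □

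## 6. Classification of the Risk Measures of Orlicz Type

Theorem 5 settles the doubling case. For faster growth there is exactly one further class with finite price.

**Theorem 13** (Classification). *Let the risk norm $\rho$ be equivalent to $\|\cdot\|_\varphi$. Its price is finite if and only if one of the following holds.*

(i) *$\rho$ is equivalent to a mixture of AV@Rs.*

(ii) *There is $K>1$ such that, for all sufficiently large $y$ and all $z\ge y$,*
$$\log\varphi(Ky)\ge2\log\varphi(y)\qquad\text{and}\qquad\frac{\log\varphi(z)}z\le K\,\frac{\log\varphi(y)}y. \tag{6}$$

*Condition (i) implies that $\varphi$ is doubling. In both cases, a deterministic Markov policy obtained from a recursion (3) is optimal up to a constant factor.*

*Example.* The price is not monotone in the growth of $\varphi$.

| Growth of $\varphi(y)$ | Price | Reason |
|---|---|---|
| $y\log^\beta y$, $\beta\ge0$ | finite | (i) holds |
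| $y^r$, $r>1$ | infinite | Corollary 6 |
| $\exp(\log^2y)$ | infinite | not doubling; first part of (6) fails |
| $\exp(y^\beta)$, $0<\beta\le1$ | finite | (ii) holds |
| $\exp(y^\beta)$, $\beta>1$ | infinite | not doubling; second part of (6) fails |

In the first row $f(p)/p$ is of order $\log^\beta(e/p)$, which belongs to the conjugate Orlicz space. Hölder's inequality then gives $S_f\le C\|\cdot\|_\varphi$. In general, (i) says that the Orlicz space is a Lorentz space, a coincidence studied in [Lor61].

*Proof of Theorem 13.* Replacing $\varphi(y)$ by $\max(\varphi(y),y)$ changes the norm by at most a factor 2, and it does not change $\varphi$ on $[1,\infty)$. So we assume that $\rho=\|\cdot\|_\varphi$ and $\varphi(y)=y$ on $[0,1]$. If $\varphi$ is doubling, then $y\varphi'(y)\le\varphi(2y)\le r\varphi(y)$ for some $r$ and all $y$, so Theorem 5(ii) applies.

*Sufficiency of (i).* Suppose that $\varphi$ is not doubling. Starting from $y_0=1$, choose $y_k\ge2y_{k-1}$ with $\varphi(y_k)\ge2^k\varphi(y_k/2)$. Let $Y$ equal $y_k/2$ with probability $1/\varphi(y_k)$ for $k=1,\dots,n$, and $0$ otherwise. Then $\|Y\|_\varphi\le1$, whereas
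$$S_f(Y)\ge\sum_{k=1}^n\frac{y_k-y_{k-1}}{2y_k}\ge\frac n4 .$$
By Lemma 3 this contradicts (i). So $\varphi$ is doubling, and $M_\rho\le2rS_f\le C\rho$.

*Sufficiency of (ii).* Put $k=\log(1+\varphi)$. The ratio $k(y)/y$ is bounded above and away from zero on bounded intervals, and $k/\log\varphi\to1$ at infinity. After enlarging $K$ we therefore have
$$k(Ky)\ge2k(y),\qquad \frac{k(z)}z\le K\,\frac{k(y)}y\qquad(0<y\le z). \tag{7}$$
Define
$$\lambda(y)=\frac{k(y)}y,\qquad \mu(y)=\lambda(y)\big(1+\varphi(y)\big),\qquad \gamma(u)=\inf_{y>0}\big(\lambda(y)u+\mu(y)\big).$$
The function $(1+\varphi)\log(1+\varphi)$ is convex and vanishes at $0$. So $\mu$ is nondecreasing and $\gamma(0)=1$.

We claim that $\gamma(\varphi(z))\ge\mu(z)/K$. For $y\le z$ in the infimum this follows from (7), and for $y>z$ from $\mu(y)\ge\mu(z)$. Since $k(2y)\le2Kk(y)$, summation over dyadic intervals now gives
$$G(\varphi(z))\le K\int_0^zy\,d\log k(y)\le K_1z,\qquad K_1:=2K\log(2K).$$
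Hence $g(y)\ge\varphi(y/K_1)$.

The first inequality in (7), applied on the intervals $[yK^{-j-1},yK^{-j}]$, gives $\Lambda(y)\le2k(y)\log K$. It also provides $K_2$ with $k(K_2y)\ge(1+2\log K)k(y)$. Consequently
$$\int_0^y\mu e^\Lambda\le e^{k(y)}\big(e^{\Lambda(y)}-1\big)\le\varphi(K_2y).$$
Lemma 7 yields $\mathbb E\varphi(Y^\sigma/K_1)\le\mathbb E\varphi(K_2Y^\pi)$ for every policy $\pi$. Rescaling the costs shows that the price is at most $K_1K_2$.

*Necessity.* Let the price be $P<\infty$, and put $K=8P$. For $y\ge1$ write
$$h(y)=\log\varphi(y),\qquad \Delta(y)=h(Ky)-h(y).$$
If $\Delta$ is bounded, then $\varphi$ is doubling. Theorem 5(ii) gives $S_f\le90rP\rho$, which is (i). So let $\Delta$ be unbounded.

We use the following observation twice. Suppose that the data of Proposition 11 satisfy:

- $\tau_{n+1}=y'$ and $w_{n+1}=1/\varphi(y')$ for some $y'\ge1$;
- all spikes have norm at least $1/4$;
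- $\rho\big(\sum_{i\le n}\tau_i\mathbb 1_{A_i}\big)\le1/K$.

Lemma 9 and subadditivity then give
$$\frac2K=\frac1{4P}\le\rho(Y^*)\le\frac1K+\frac{y'}{\varphi^{-1}(\varphi(y')e^{\Gamma_n})},$$
and therefore
$$\Gamma_n\le\Delta(y'). \tag{8}$$

First take $n=1$. For $1\le y\le y'$ and $z>y$ choose
$$w_1=\frac1{\varphi(y)},\qquad\tau_1=\frac yK,\qquad s_1=h(z)-h(y),\qquad\kappa_1=\frac{\tau_1s_1}z .$$
Then $X_1=[z/4;1/\varphi(z)]$ has norm $1/4$, and (8) reads
$$\frac{y}{Kz}\big(h(z)-h(y)\big)\le\Delta(y'). \tag{9}$$

With $y'=y$ we obtain $h(z)/z\le(K+1)h(Ky)/y$ for all $z>y$. Taking $Ky$ as the new variable gives the second inequality in (6), with the constant $K(K+1)$.

With $z=Ky$, (9) gives $\Delta(y')\ge\Delta(y)/K^2$ for all $y'\ge y$. As $\Delta$ is unbounded, it tends to infinity.

Now choose $y_0\ge1$ such that $\Delta\ge2K^3$ on $[y_0,\infty)$, and put $y_i=K^iy_0$. For arbitrary $n$ take $y'=y_{n+1}$ and
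$$w_i=\frac1{\varphi(y_i)},\qquad\tau_i=\frac{y_i}{2K^2},\qquad s_i=\Delta(y_i),\qquad\kappa_i=\frac{\Delta(y_i)}{2K^3}\ge1\qquad(i\le n).$$
The spikes $X_i=[y_{i+1}/4;1/\varphi(y_{i+1})]$ have norm $1/4$. Moreover $K(\tau_1+\dots+\tau_i)\le y_{i-1}$, so
$$\mathbb E\varphi\Big(K\sum_{i\le n}\tau_i\mathbb 1_{A_i}\Big)\le\sum_{i=1}^n\frac{\varphi(y_{i-1})}{\varphi(y_i)}e^{-\Gamma_{i-1}}\le e^{-2K^3}\sum_{i\ge0}e^{-i}\le1 .$$
Thus (8) applies and gives
$$h(y_{n+2})-h(y_{n+1})\ge\frac{h(y_{n+1})-h(y_1)}{2K^3}.$$
Hence $h(y_{n+1})\ge\big(1+\frac1{4K^3}\big)h(y_n)$ for all large $n$. Iterating this and using the monotonicity of $h$ gives the first inequality in (6), with a larger constant. □

## 7. Beyond Orlicz Norms

By Theorem 5(i), a mixture quasi-concave risk norm with (2) and finite price is equivalent to a mixture of AV@Rs. Outside the Orlicz class this condition is not sufficient.

**Theorem 14.** *Let $\rho$ be a mixture quasi-concave risk norm satisfying (2), and suppose that*
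$$\theta(n):=\inf_{0<p\le1}\frac{n\,f(p/n)}{f(p)}$$
*is unbounded. Then the price of $\rho$ is infinite.*

*Example.* The theorem covers every mixture quasi-concave risk norm whose fundamental function is comparable to $p^\beta$, $0<\beta<1$. This includes the proportional hazard transform $\int_0^\infty\mathbb P(Y>y)^\beta dy$ of [Wan95].

*Proof.* Suppose that the price is finite. By Theorem 5(i), $\rho$ is equivalent to $S_f$.

The function $f$ is continuous, and $f(0+)=0$ by (2). Choose $b_k$ with $f(b_k)=2^{-k}$ and $b_0=1$. Lemma 3 gives $b_{k+1}\le b_k/2$. Fix $n$ and put $J=4^n$. Let $Y$ equal $2^k$ with probability $b_k$ for $k=1,\dots,J$, and $0$ otherwise. Then $\rho(Y)\le S_f(Y)\le2J$.

Let $I\subset\{1,\dots,J\}$ be a block of $\ell$ consecutive indices. Put $\omega_I=\sum_{k\in I}b_k$, and let $Y_I$ have the law of $Y$ given $\log_2Y\in I$. For $f_I(p):=f(\omega_Ip)$ we have $S_{f_I}(Y_I)\ge\ell/2$. By Lemma 12 with $s=1$, the variable $Y_I$ forces spikes $[z;p]$ with
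$$zf(\omega_Ip)\ge c_1\ell,\qquad e^{-2}b_{\max I}\le\omega_Ip\le2b_{\min I}, \tag{10}$$
where $c_1=c/(180r)$.

For each $i=1,\dots,n$, partition $\{1,\dots,J\}$ into blocks of length $\ell_i=2^{n+i}$. Then $Y$ is the mixture of all these $Y_I$, with weights $\omega_I/n$, and of the constant $0$. Let $X$ be any member of the family which $Y$ forces by Lemma 9(ii).

The region
$$\{(y,u):\ y\ge0,\ 0<u\le f(\mathbb P(X>y))\}$$
has area $S_f(X)$. Let $a_j$ be its area within the strip $2^{-j-1}<u\le2^{-j}$. For each block $I$ of length $\ell_i$, the region contains a rectangle $[0,z)\times(0,\eta]$ with $\eta=f(\omega_Ip/n)$. By (10),
$$z\eta\ge\frac{c_1\ell_i\theta(n)}n,\qquad\frac{2^{-\max I-3}}n\le\eta\le2^{1-\min I}.$$

Let $j$ be defined by $2^{-j}\le\eta<2^{1-j}$. Then
$$a_j\ge t_i:=\frac{c_1\ell_i\theta(n)}{4n},\qquad \min I-1\le j<\max I+4+\log_2n .$$
As $\ell_i\ge4+\log_2n$, at most three blocks of length $\ell_i$ lead to the same $j$. So at least $J/(3\ell_i)$ strips satisfy $a_j\ge t_i$.

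The intervals $(t_i/2,t_i)$ are disjoint, and hence
$$S_f(X)=\int_0^\infty\#\{j:a_j>t\}\,dt\ge\sum_{i=1}^n\frac{t_i}2\cdot\frac J{3\ell_i}=\frac{c_1\theta(n)J}{24}.$$
By Lemma 9(i) and the equivalence of $\rho$ and $S_f$, the ratio $M_\rho(Y)/\rho(Y)$ is at least a constant multiple of $\theta(n)$. This contradicts the finiteness of the price. □

## 8. Summary and Outlook

For nonnegative costs and Orlicz norms with doubling Young function, dropping the history amounts in the worst case, and up to constants, to passing to the comonotone envelope. A Bellman recursion on the original states achieves this guarantee, and no Markov policy improves it by more than a constant depending on the growth exponent.

Among risk measures of Orlicz type, the history can be dropped at a bounded price exactly for those equivalent to a mixture of AV@Rs and for those satisfying (6). This gives a quantitative counterpart to the special role of the Average Value-at-Risk observed in [PP]. For moments and semideviations of order $1<r<\infty$, some memory is indispensable even for approximate optimization.

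Three questions remain open here. We have not classified all risk norms outside the Orlicz class, nor all mixtures of AV@Rs. The models of Section 5 are very large, and we have not determined how the loss grows with the horizon or the number of states. Finally, one bit of memory suffices in these models, and we do not know whether a fixed amount of memory gives a constant factor for the second moment in every model.
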